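# Undecidability and Complexity of the Laws of the Algebra of Lightweight Ontologies

Claude

*Autonomous unpublished manuscript*

**Abstract**. This paper asks which laws hold in the algebra of lightweight ontologies of Casanova and Magalhães, that is, when two expressions return equivalent ontologies on all inputs. The paper first shows that the problem is EXPSPACE-complete for expressions built from union, intersection and projection onto variable vocabularies. It then proves that the problem is undecidable for expressions built only from union and difference, whose laws are not even recursively enumerable. Both lower bounds persist when the inputs are plain class hierarchies. In particular, no algorithm recognizes the identities that preorders satisfy under the reflexive-transitive closures of union and of set difference.

## 1 Introduction

In this paper, we study the laws of the algebra of ontologies proposed by Casanova and Magalhães (2018). The algebra treats an ontology as a logical theory and builds new ontologies by projection, union, intersection and difference. Its authors discuss how to evaluate these operations on given *lightweight ontologies*, which correspond to DL-Lite core with number restrictions (Artale et al., 2009). They also suggest that an expression of the algebra documents how an ontology was assembled from its sources.

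Consider then a designer who keeps such an expression and evaluates it again whenever a source changes. She may replace it by a simpler one only if the two agree on all inputs. We call such an agreement a *law*, and we ask whether laws can be recognized.

For union and intersection, classical lattice theory gives a polynomial-time answer. We prove that adding projection, with variables standing for the target vocabularies, makes the problem EXPSPACE-complete (Theorems 2 and 3).

Consider now difference. Casanova and Magalhães observed that a constraint removed by this operation may return as a consequence of the remaining ones. Our main result is that the laws of union and difference are not recursively enumerable (Theorem 5). Hence, no effective system of rewriting rules is sound and complete for the algebra. The result rests on a statement about preorders that does not mention ontologies (Theorem 4).

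Comparable lower bounds for algebras of binary relations use relational composition. The ontology algebra has no composition, and all its values are reflexive and transitive. An expression can thus neither prescribe the order of two steps nor force a step to make progress. The reductions must work despite both restrictions.

Section 2 fixes the framework and Section 3 gives examples. Section 4 treats expressions without difference, and Section 5 treats union and difference. Section 6 discusses related work and Section 7 concludes. The appendix contains the proofs of Theorems 2 to 5.

## 2 A Formal Framework

### 2.1 A Brief Review of Lightweight Ontologies

A *vocabulary* $V$ is a finite set of *names*, each of which is a class or a role. A *positive literal* in $V$ is a class or a restriction $(\geq n\ p)$, where $n\geq1$ and $p$ is a role $P$ or its inverse $P^-$. A *negative literal* is the negation of a positive one, and $\bar e$ denotes the complement of a literal $e$. We write $\exists p$ for $(\geq 1\ p)$ and call $\exists P$ and $\exists P^-$ *partners*.

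A *lightweight inclusion* has the form $e\sqsubseteq f$, where $e$ is a positive literal and $f$ is a literal or $\bot$. The semantics is the usual one, and interpretations may be infinite. A *lightweight ontology* is a pair $O=(V,\Sigma)$, where $\Sigma$ is a set of lightweight inclusions in $V$, called *constraints*. Its *theory* $\tau[\Sigma]$ is the set of lightweight inclusions in $V$ that $\Sigma$ implies.

We identify $O$ with the relation formed by the pairs $(e,f)$ of literals in $V$ such that $\Sigma\vDash e\sqsubseteq f$. The pair $(e,\bar e)$ stands for $e\sqsubseteq\bot$. If it is present, $e$ is *empty* in $O$. The *dual* of $(e,f)$ is $(\bar f,\bar e)$.

No pair leads from a negative to a positive literal, since interpreting all names as empty sets gives a model. Thus, each pair is a lightweight inclusion or the dual of one, and the relation carries the same information as $V$ and $\tau[\Sigma]$.

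The *tautological* pairs are the pairs $(e,e)$, the pairs $((\geq n\ p),(\geq m\ p))$ with $m<n$, and their duals. The *arcs* of $O$ are its constraints, their duals and the tautological pairs in $V$. The next theorem restates Theorem 1 of Casanova and Magalhães (2018). It extends to infinite $\Sigma$ by compactness.

**Theorem 1** (Casanova et al., 2010): Let $e$ and $f$ be literals in $V$.

(i) $(e,f)\in O$ iff there is a path of arcs from $e$ to $f$, or $e$ is empty, or $\bar f$ is empty.

(ii) $e$ is empty iff a sequence of arcs and of steps between partners leads from $e$ to a literal $g$ that has a path of arcs to $\bar g$. □

Consequently, $O$ is the least preorder on the literals in $V$ that contains the arcs and obeys the following rule.

**(Emp)** If $(e,\bar e)$ is present, then so are $(e,f)$ and $(\bar f,\bar e)$ for every literal $f$ in $V$, and so is $(g,\bar g)$ if $g$ is the partner of $e$.

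### 2.2 Expressions and Laws

**Definition 1** (Casanova and Magalhães, 2018): Let $O_1=(V_1,\Sigma_1)$ and $O_2=(V_2,\Sigma_2)$ be lightweight ontologies and $W$ be a vocabulary.

(i) The *projection* $\pi[W](O_1)$ has vocabulary $W\cap V_1$, and its constraints are the inclusions of $\tau[\Sigma_1]$ in this vocabulary.

(ii) The *union* $O_1\cup O_2$ is $(V_1\cup V_2,\ \Sigma_1\cup\Sigma_2)$.

(iii) The *intersection* $O_1\cap O_2$ is $(V_1\cap V_2,\ \tau[\Sigma_1]\cap\tau[\Sigma_2])$.

(iv) The *difference* $O_1-O_2$ is $(V_1,\ \tau[\Sigma_1]\setminus\tau[\Sigma_2])$. □

The original definition assumes $W\subseteq V_1$, and we use $W\cap V_1$ only to make projection total. We omit the remaining operation, deprecation, since its result depends on how a theory is axiomatized.

**Definition 2**:

(i) An *expression* is built from *ontology variables* using $\cup$, $\cap$, $-$ and $\pi[W]$, where $W$ is a *vocabulary variable*. It is *positive* iff it does not use difference. Its *size* is the number of nodes of its syntax tree.

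(ii) An *instance* $I$ assigns lightweight ontologies to the ontology variables and vocabularies to the vocabulary variables. The value of an expression $E$ is denoted $E(I)$.

(iii) We write $E\leq F$ iff $E(I)\subseteq F(I)$, as relations, for all $I$. We write $E\equiv F$, and call this a *law*, iff $E\leq F$ and $F\leq E$. □

Since $E\leq F$ iff $E\cup F\equiv F$, containment and equivalence reduce to each other. Our results hold whether or not the inputs must have finitely many constraints, because all counterexamples we construct are finite.

We stress that, between expressions, $\cup$ and $-$ always denote the operations of Definition 1. As relations, their values are the *closures* of the set union and of the set difference.

A *taxonomy* is an ontology without roles whose constraints are inclusions between classes. We view it as a preorder on its classes. For taxonomies over a common vocabulary, the closure just mentioned is the reflexive-transitive closure.

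## 3 Examples of Laws

### 3.1 Union, Intersection and Projection

The laws of union and intersection follow from known results.

**Proposition 1**: The laws that use only union and intersection are the identities of lattices. They can be recognized in polynomial time.

**Proof**

Ordered by inclusion of their relations, lightweight ontologies form a lattice with join $\cup$ and meet $\cap$. The taxonomies that are equivalence relations on a fixed set of classes form a sublattice. An identity that holds in all finite partition lattices holds in all lattices (Sachs, 1961). Lattice identities are decidable (Whitman, 1941) in polynomial time (Hunt et al., 1987). □

**Example 1**: We have $\pi[W](X\cap Y)\equiv\pi[W](X)\cap\pi[W](Y)$. The analogous statement for union fails for $X=\{A\sqsubseteq B\}$, $Y=\{B\sqsubseteq C\}$ and $W=\{A,C\}$. □

### 3.2 Difference

**Example 2**: We have $(X-Y)\cup Y\equiv X\cup Y$ and $(X-Y)-Y\equiv X-Y$. However, the order of two subtractions matters. Let $X=\{A\sqsubseteq B,\ B\sqsubseteq C\}$, $Y=\{A\sqsubseteq C\}$ and $Z=\{A\sqsubseteq B\}$. Then $A\sqsubseteq C$ holds in $(X-Y)-Z$, but not in $(X-Z)-Y$. □

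**Example 3**: Define
$$\langle X,Y\rangle=((X\cup Y)-X)-Y.$$
Suppose that $\langle X,Y\rangle-Z$ has only tautological pairs. Then the composition of a pair of $X$ and a pair of $Y$, in either order, lies in $X$, in $Y$ or in $Z$. Section 5 uses this weak substitute for composition. □

## 4 Deciding the Laws of Positive Expressions

### 4.1 Narrow Counterexamples

A literal is *flat* iff it contains no number greater than 1. An instance is *flat* iff its constraints use only flat literals.

For a flat instance $I$ and a positive expression $G$, the *flat value* $G^\flat(I)$ is computed using only flat literals. Projection restricts a relation and intersection intersects two relations. For a variable, we take the least preorder on the flat literals of its vocabulary that obeys (Emp) and contains the constraints and their duals. For a union, we do the same with the flat values of the operands. Flat values are closed under duals.

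**Proposition 2**: Let $I$ and $J$ be instances, each evaluated either in the ordinary way or in the flat way. Let $h$ map the literals used for $J$ to those used for $I$, and assume that:

(a) $h$ commutes with complement, preserves tautological pairs, and sends partners to partners or to equal literals;

(b) $h$ preserves membership in the vocabulary of each variable, of either kind;

(c) $h$ sends the constraints of each ontology variable in $J$ into the value of that variable in $I$.

Then $h$ sends the value of each positive expression in $J$ into its value in $I$. In particular, if $I$ is flat, then $G^\flat(I)$ is the restriction of $G(I)$ to flat literals.

**Proof**

We use induction on the expression, noting that (b) extends to the vocabularies of positive expressions. Projection and intersection are immediate. For a variable or a union, consider the pairs in its vocabulary that $h$ sends into its value in $I$. They form a preorder that contains the generators and obeys (Emp), so they include its value in $J$.

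For the last claim, apply this to the inclusion of the flat literals and to the map that replaces each $(\geq n\ p)$ by $\exists p$. □

A *layout* of an instance is a sequence of at least two sets of names, called *bags*. Each name must occur in a nonempty interval of bags, and each constraint is attached to a bag that contains its names. The *width* is the largest size of a bag.

**Proposition 3**: Let $E$ and $F$ be positive, and let $n$ be the size of $E$. If $E\not\leq F$, then there is a finite flat instance $J$, whose names are all roles, with a layout of width at most $3n+2$, such that some pair with names in the first bag lies in $E^\flat(J)$ but not in $F^\flat(J)$.

**Proof**

Let $(e,f)\in E(I)\setminus F(I)$. We build $J$ together with a map $h$ into $I$.

To make a *fresh copy* of a positive literal $b$, or of $\neg b$, create a role $P$ that belongs to the same vocabularies as the name of $b$. Put $h(\exists P)=b$. Let $h(\exists P^-)$ be the partner of $b$, if there is one, and $b$ otherwise. Extend $h$ to complements. The copy is $\exists P$ or $\neg\exists P$, respectively.

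Procedure **Unfold**$(G,x,y)$ is called only when $(h(x),h(y))\in G(I)$. It ensures that $(x,y)\in G^\flat(J)$, as follows:

(1) If $G$ is a variable, add $(x,y)$ or its dual to the constraints of $G$. One of them is a lightweight inclusion, since $h$ preserves signs.

(2) If $G$ is a projection or an intersection, call **Unfold** on each operand, with the same $x$ and $y$.

(3) If $G=G_1\cup G_2$, apply Theorem 1 with the pairs of $G_1(I)$ and $G_2(I)$ as arcs.

- Suppose that there is a path from $h(x)$ to $h(y)$, which we may take to have positive length. Copy it step by step, using $x$ and $y$ for its ends and fresh copies inside. For each arc, call **Unfold** on an operand that contains it.
- Otherwise, suppose that $h(x)$ is empty. Copy in the same way the sequence $h(x),\dots,g,\dots,\bar g$ of Theorem 1(ii), starting at $x$. At a step between partners, use the partner of the current copy. For $\bar g$, use the complement of the copy of $g$. Transitivity, duality and (Emp) then yield $(x,\bar x)$, and hence $(x,y)$.
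- Otherwise, $h(\bar y)$ is empty, and we proceed likewise from $\bar y$.

Call **Unfold** on $E$ and fresh copies $e'$, $f'$ of $e$, $f$. Then $(e',f')\in E^\flat(J)$, and $(e',f')\notin F^\flat(J)$ by Proposition 2.

A call in Step (3) needs to retain at most three names: those of the ends of the current step and that of the copy of $g$. For each execution of Step (1), form a bag from the names of $e'$ and $f'$ and the names retained by the pending calls. If there is only one bag, repeat it. This is the required layout. □

### 4.2 A Decision Procedure

Fix a flat instance $J$, whose names are all roles, with a layout of $m$ bags and width at most $w$. Since names occupy intervals, we can give each name one of $w$ *registers* so that the names in a bag have distinct registers.

A *slot* is a register together with one of the four forms $\exists P$, $\exists P^-$, $\neg\exists P$, $\neg\exists P^-$. If the register of slot $s$ is occupied in bag $i$, then $(i,s)$ is an *occurrence* of the corresponding literal. It is *active* for $G$ iff that literal is in the vocabulary of $G(J)$.

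**Definition 3**: The *network* of a positive expression $G$ is a directed graph on $\{1,\dots,m\}\times S_G$, where $S_G$ contains the slots. The nodes $(i,s)$ form *layer* $i$, and two adjacent layers form a *window*. The edges form the least set that satisfies the following conditions.

(i) Each node has a loop. If $x\to y$ and $y\to z$, with all three nodes in one window, then $x\to z$.

(ii) The network of $\pi[W](G_1)$ is that of $G_1$.

(iii) For $G=G_1\cap G_2$, we have $S_G=S_{G_1}\times S_{G_2}$, and slot $s$ is identified with $(s,s)$. An edge is present if both its components are edges.

(iv) For a variable or a union, $S_G$ consists of the slots, two elements $\bot$ and $\top$ and, for $G_1\cup G_2$, disjoint copies of $S_{G_1}$ and $S_{G_2}$.

- (a) There are edges in both directions between active occurrences of the same literal in adjacent layers, between $(i,\bot)$ and $(i+1,\bot)$, and between $(i,\top)$ and $(i+1,\top)$. Each active occurrence in layer $i$ has an edge from $(i,\bot)$ and an edge to $(i,\top)$.
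- (b) For a variable, its constraints attached to bag $i$, and their duals, are edges in layer $i$. For a union, the edges of both operand networks are present. Moreover, each occurrence that is active for $G_r$ has edges to and from its counterpart in the network of $G_r$.
- (c) If layer $i$ has an edge from an active occurrence of $e$ to that of $\bar e$, then it has edges from $e$ to $(i,\bot)$ and from $(i,\top)$ to $\bar e$. It also has an edge from $g$ to $\bar g$ if $g$ is the partner of $e$. □

Every edge lies within a window, and $|S_G|\leq(4w+2)^{k}$ if $G$ has size $k$.

**Proposition 4**:

(i) If a path joins two nodes of the same layer, then so does an edge.

(ii) If $x$ and $y$ are active occurrences of $e$ and $f$, then the network of $G$ has a path from $x$ to $y$ iff $(e,f)\in G^\flat(J)$.

**Proof**

For (i), suppose that a shortest path has interior nodes, and take one that is farthest from the layer of the ends. It lies in one window with both its neighbors on the path. Definition 3(i) then shortens the path, a contradiction.

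For (ii), we use induction on $G$. Projection is immediate.

For intersection, a path in the product gives paths in both factors. Conversely, take a path from layer $i$ to layer $j$ in each factor, say with $i\leq j$. Cut each path at its first arrivals in layers $i+1,\dots,j$. By (i), each can be replaced by a path that alternates one edge within a layer and one edge to the next layer. The two paths now visit the same sequence of layers, so they combine into a path in the product.

For a variable or a union, all active occurrences of a literal reach each other. Reachability thus defines a preorder on literals. It contains the generators by (b) and the induction hypothesis, and it obeys (Emp) by (i) and (c). So it contains $G^\flat(J)$.

For the converse, regard the edges added by Definition 3(i) as paths, and use induction on the number of applications of (c). Split a path at the active occurrences of $G$. Each piece is a single edge, or passes through one operand network, or leaves an empty literal along $\bot$-nodes, or reaches the complement of an empty literal along $\top$-nodes. In each case, its ends form a pair of $G^\flat(J)$. □

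The nondeterministic procedure **Refute** receives positive expressions $E$ and $F$. It sets $w=3n+2$, where $n$ is the size of $E$, and works as follows:

(1) Guess the bags one at a time. For each bag, guess the occupied registers, the names kept from the previous bag, the vocabularies to which the new names belong, and the attached constraints.

(2) For each window, guess its edges in the networks of all subexpressions of $E$ and $F$, together with a linear order on these edges. Check that the edges and the order agree with those of the previous window on the shared layer.

(3) Check that the edges of each window are closed under the rules of Definition 3. Check also that each edge is, in some window, the conclusion of a rule whose premises are guessed edges that precede it.

(4) Stop at any point. Accept iff the checks succeed and two occurrences in layer 1 are active and joined by an edge for $E$, but this is not the case for $F$.

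**Theorem 2** (Correctness of **Refute**): For positive $E$ and $F$, **Refute** has an accepting run iff $E\not\leq F$. Equivalence of positive expressions is in EXPSPACE. □

### 4.3 A Matching Lower Bound

The *exponential corridor problem* receives a finite set of tiles, horizontal and vertical compatibility relations, an initial and a final tile, and $n\geq1$ in unary. It asks for a compatible tiling with $2^n$ columns and any number of rows that, read row by row, starts with the initial tile and ends with the final one. It is EXPSPACE-complete (see van Emde Boas, 1997).

We describe a position by a *code* with $n$ address bits for its column, three row bits for its row modulo 3, and one bit per tile. A code is *well formed* iff exactly one row bit and exactly one tile bit are set. A *condition* is a bit or a negated bit. The set of conditions $\mathit{Init}$ specifies address 0 and the initial tile, and $\mathit{Fin}$ specifies address $2^n-1$ and the final tile.

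Let $\mathit{Step}(c,c')$ say that $c$ and $c'$ are well formed and that $c'$ equals $c$ or may follow $c$. To follow $c$, it must increment the address modulo $2^n$. It must increment the row if the address wraps around, and otherwise keep the row and have a horizontally compatible tile.

The lowest address bit tells whether $c'$ must equal or follow $c$, so $\mathit{Step}$ has a conjunctive normal form of polynomial size. Each clause *forbids* a pair $(\varphi,\psi)$ of sets of conditions, meaning that $c$ cannot satisfy $\varphi$ while $c'$ satisfies $\psi$.

We use ontology variables $X_0,X_1,X_2,Y,Z$, vocabulary variables $A$ and $B$, and vocabulary variables $A_\ell$ and $B_\ell$ for each condition $\ell$. For a set $\varphi$ of conditions, put
$$\mathcal A_\varphi=\{A\}\cup\{A_\ell:\ell\in\varphi\},\qquad \mathcal B_\varphi=\{B\}\cup\{B_\ell:\ell\in\varphi\},\qquad \mathcal C_\varphi=\mathcal A_\varphi\cup\mathcal B_\varphi .$$
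We write $\mathcal A$ and $\mathcal B$ when $\varphi$ contains all conditions, and we omit the braces of singletons. Let $X|\mathcal U$ abbreviate $\bigcap_{W\in\mathcal U}\pi[W](X)$, and put
$$[\mathcal U,G,\mathcal W]=Z|\mathcal U\ \cup\ G\ \cup\ Z|\mathcal W .$$

**Definition 4**: The *tests* are the following expressions, where $i\in\{0,1\}$:

(T1) $[\mathcal A,X_i,\mathcal B]$.

(T2) $[\mathcal A,X_i,\mathcal B_{\neg\ell}]$ for $\ell\in\mathit{Init}$, and $[\mathcal A_{\neg\ell},X_i,\mathcal B]$ for $\ell\in\mathit{Fin}$.

(T3) $[\mathcal A_\varphi,\ X_i|\mathcal C_\varnothing,\ \mathcal B_\psi]$ for each forbidden pair $(\varphi,\psi)$.

(T4) $[\mathcal A_\varphi,G_r,\mathcal B_\psi]$ for each $r$ modulo 3 and each vertically incompatible pair of tiles $(d,d')$. Here $\varphi$ specifies row $r$ and tile $d$, and $\psi$ specifies row $r+1$ and tile $d'$. With $\rho$ the bit of row $r+2$,
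$$G_r=(X_0|\mathcal C_{\neg\rho}\cup X_1|\mathcal C_{\neg\rho})\ \cap\bigcap_{x\text{ an address bit}}(Z|\mathcal C_x\cup Z|\mathcal C_{\neg x}).$$

The expressions of the reduction are:
$$\mathit{Ends}=Y|\mathcal A\cup Y|\mathcal B,\qquad K_i=X_i\cap Z\cap\bigcap_{x\text{ a bit}}(Y|\mathcal C_x\cup Y|\mathcal C_{\neg x}\cup\mathit{Ends}),$$
$$E=X_2\cap\mathit{Ends}\cap(K_0\cup K_1),\qquad F=\bigcup_{t\text{ a test}}(X_2\cap t).\qquad\square$$

The vocabulary of $K_i$ forces the literals on a path to carry codes, and the tests look for defects in the sequence of codes. The variable $X_2$ lets a counterexample prevent different tests from combining by transitivity.

**Theorem 3**: A tiling exists iff $E\not\leq F$, and in that case there is a counterexample made of taxonomies. Hence, equivalence of positive expressions is EXPSPACE-complete, and it remains EXPSPACE-hard when the inputs are restricted to taxonomies. □

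## 5 Undecidability of the Laws of Union and Difference

### 5.1 Readers

**Definition 5**: A *reader* has a finite set $S$ of states, two initial states $s_1,s_2$, a finite alphabet $\Gamma$ and a function
$$\delta:S\times\Gamma\times\Gamma\to(S\times\{\mathrm{left},\mathrm{right}\})\cup\{\mathrm{accept},\mathrm{reject}\}.$$
It receives a left and a right word, each with a head on its first letter. According to its state and the two scanned letters, it accepts, rejects, or changes state and advances the head of the indicated word. A run that leaves a word does not accept.

A word is *reduced* iff it is nonempty and has no two equal adjacent letters. A *solution* is a pair of reduced words accepted from both $s_1$ and $s_2$. □

The existence of a solution is undecidable, by the argument of Rabin and Scott (1959) for two-tape automata. Let $g_1,g_2$ be the morphisms of an instance of Post's correspondence problem, and let $\dashv$ be an end marker. From $s_r$, the reader checks that the words begin with $z\dashv$ and $g_r(z)\dashv$, for some nonempty $z$. Giving each letter two colors, which the reader ignores, allows any word to be written in reduced form.

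Since solutions can be searched for, the set of readers without a solution is not recursively enumerable.

### 5.2 The Reduction for Preorders

We first interpret union and difference in a simpler setting.

**Definition 6**: A *preorder instance* consists of a set $\Omega$, a preorder $\Delta$ on $\Omega$ and, for each variable, a preorder on $\Omega$ that contains $\Delta$. The value of $E\cup F$ is the transitive closure of the set union of the values of $E$ and $F$. The value of $E-F$ is the least preorder that contains $\Delta$ and their set difference. □

Fix a reader. We use variables $L_0,L_1,R_0,R_1,Z$, variables $X_\gamma,Y_\gamma$ for $\gamma\in\Gamma$, and a variable $T_k$ for each $k\in S\times\Gamma\times\Gamma$. We write $E-\{F_1,\dots,F_r\}$ for $(\cdots(E-F_1)\cdots)-F_r$, in any fixed order, and use the notation $\langle\cdot,\cdot\rangle$ of Example 3.

The intended instance is a chain on which the two words are written outwards from a middle point. A pair that crosses the middle point represents a position of the two heads.

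**Definition 7**: Put
$$L=L_0\cup L_1,\qquad R=R_0\cup R_1,\qquad T=\bigcup_kT_k,\qquad G=(L\cup T)-L,$$
$$P_\gamma=L-X_\gamma,\qquad P=\bigcup_{\gamma\in\Gamma}P_\gamma,\qquad P_*=L-\{P_\gamma:\gamma\in\Gamma\},$$
$$Q_\gamma=R-Y_\gamma,\qquad Q=\bigcup_{\gamma\in\Gamma}Q_\gamma,\qquad Q_*=R-\{Q_\gamma:\gamma\in\Gamma\}.$$
Let $N$ be the union of the expressions in Table 1. Finally, put
$$M=T\cup((L\cup N)-L),\qquad C=((L\cup M)-L)\cup((R\cup M)-R),$$
$$D_1=C\cup P_*,\qquad D_2=C\cup Q_*,\qquad D_3=P\cup R,\qquad D_4=L\cup Q,$$
$$H=((L\cup R)-Z)-\bigcup_{i=1}^4(D_i-Z).\qquad\square$$

**Table 1.** Error expressions, where $p,q\in\{0,1\}$ and $k=(s,\alpha,\beta)$.

| | Expression | Included when |
|---|---|---|
| N1 | $\langle L_p,R_q\rangle-\{T_{(s_r,\alpha',\beta')}:\alpha',\beta'\in\Gamma\}$ | $r\in\{1,2\}$ |
| N2 | $\langle L_p,T_k\rangle-\{T_{(s',\alpha',\beta)}:\alpha'\neq\alpha\}$ | $\delta(k)=(s',\mathrm{left})$ |
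| N3 | $\langle R_p,T_k\rangle-\{T_{(s',\alpha,\beta')}:\beta'\neq\beta\}$ | $\delta(k)=(s',\mathrm{right})$ |
| N4 | $T_k$ | $\delta(k)=\mathrm{reject}$ |
| N5 | $\langle P_\gamma,T_k\rangle$ | $\gamma\in\Gamma\cup\{*\}$, $\gamma\neq\alpha$ |
| N6 | $\langle Q_\gamma,T_k\rangle$ | $\gamma\in\Gamma$, $\gamma\neq\beta$ |
| N7 | $\langle L,Q\rangle$ | always |
| N8 | $\langle Q_*,G\rangle$ | always |

Lines N1 to N4 describe the two runs. As in Example 3, they allow a run to ignore a step, so the runs might read different words. Lines N5 to N8 prevent this. They tie the letter at each point to the pair that joins the point to an end of the chain, so that both runs ignore the same steps.

**Theorem 4**:

(i) If the reader has no solution, then $H$ has value $\Delta$ in every preorder instance.

(ii) If the reader has a solution, then there is a preorder instance, made of suborders of a finite chain and with $\Delta$ the identity, in which $H$ relates the two distinct ends of the chain. □

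Thus, $H=H-H$ is an identity of preorders iff the reader has no solution. The identities of preorders under the reflexive-transitive closures of union and set difference are therefore not recursively enumerable. The same holds for finite preorders and for suborders of finite chains.

### 5.3 The Reduction for Lightweight Ontologies

Theorem 4(i) does not apply directly to lightweight ontologies, because (Emp) creates pairs that no path witnesses. We neutralize such pairs by placing two copies of the construction in series.

**Definition 8**: Let $H_1$ and $H_2$ be copies of $H$ with disjoint variables. Let $U_r$ be the union of the variables of $H_r$, and let $U=U_1\cup U_2$. The *containment of the reader* is obtained from
$$(H_1\cup H_2)-U_1\ \leq\ U_2$$
by replacing each variable $X$ with $X\cup(U-U)$. □

The replacement adds no constraints. It merely gives all inputs the same vocabulary.

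**Theorem 5**: The containment of a reader holds iff the reader has no solution. Hence, the set of laws that use only union and difference is not recursively enumerable. Both statements remain true when the inputs are restricted to taxonomies. □

## 6 Related Work

Casanova and Magalhães (2018) study the operations on given ontologies. Work on logical difference and forgetting in DL-Lite, such as that of Kontchakov et al. (2010), also takes the ontologies as input. Laws for combining and restricting specifications were studied in module algebra (Bergstra et al., 1990). We know of no earlier study of the decision problem for the laws of the ontology algebra.

The closest positive result concerns the positive calculus of relations with transitive closure. Its equational theory is EXPSPACE-complete, even with tests (Nakamura, 2024). Brunet and Pous (2017) proved this for identity-free Kleene lattices. Nakamura's theorem gives the upper bound for positive expressions over taxonomies. Theorem 2 also covers (Emp), whose direct translation repeats the operands of every union and is therefore exponentially long.

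The proof of Theorem 2 adapts known techniques. Counterexamples of bounded pathwidth appear in Nakamura's work. Products of automata with shortcuts were used for intersection by Göller et al. (2009). Guessing an order of derivation is familiar from two-way alternating automata (Geffert and Okhotin, 2014). In Theorem 3, comparing addresses by intersection follows Fürer (1980). What is new there is that hardness holds without composition or set union.

The closest negative result is that of Tan et al. (2014), who prove that finite satisfiability is undecidable for binary relations under set union, composition and set difference. We share with them the idea of writing violations as differences and propagating them to the ends of a path. Their reduction uses composition to sequence steps, whereas Theorem 4 has only two operations, both on preorders. Treating the intervals of a chain as points of a plane is standard in interval temporal logic (Halpern and Shoham, 1991).

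Finally, Santocanale and Wehrung (2018) proved that the lattice identities of permutohedra are decidable. These lattices consist of certain suborders of finite chains, with the same join as ours. Theorem 4 shows that, on all suborders, this join together with difference has undecidable identities.

## 7 Conclusions

In this paper, we showed that the laws of union, intersection and projection onto variable vocabularies form an EXPSPACE-complete set, and that the laws of union and difference admit no effective axiomatization. A tool that decides equivalence of ontology expressions must therefore restrict the joint use of union and difference.

We leave open whether the laws of difference alone, or of difference and intersection, are decidable. We also have not determined the exact complexity for union and projection without intersection, or for projections onto explicitly listed vocabularies.

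## Appendix

When the instance is fixed, we use an expression to denote its value.

**Theorem 2** (Correctness of **Refute**): For positive $E$ and $F$, **Refute** has an accepting run iff $E\not\leq F$. Equivalence of positive expressions is in EXPSPACE.

**Proof**

The edges of the networks form the least set closed under the rules of Definition 3. Each rule involves one window and is determined by its two bags. The true edges, listed in an order of derivation, therefore pass Steps (2) and (3).

Conversely, suppose that a guess passes these steps. The guessed edges are closed under the rules, so they include the true ones.

Two linear orders that agree on their common elements have a common linear extension, and a window meets the earlier windows only within the preceding one. Hence, all guessed orders have a common linear extension. By induction along it, every guessed edge is derivable.

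By Proposition 4, **Refute** can thus accept iff some instance and layout as in Proposition 3 have a pair, with names in the first bag, in $E^\flat(J)\setminus F^\flat(J)$. By Propositions 2 and 3, this happens iff $E\not\leq F$.

An edge belongs to at most two windows, which are consecutive, so the procedure stores only two windows at a time. For input size $k$, this takes space $2^{O(k\log k)}$. Savitch's theorem completes the proof. □

**Theorem 3**: A tiling exists iff $E\not\leq F$, and in that case there is a counterexample made of taxonomies. Hence, equivalence of positive expressions is EXPSPACE-complete, and it remains EXPSPACE-hard when the inputs are restricted to taxonomies.

**Proof**

($\Rightarrow$) Let $c_1,\dots,c_m$ be the codes of a tiling. All taxonomies have the classes $g_0,\dots,g_{m+1}$ and $o$. Apart from reflexive pairs:

- $Z$ has the pairs $(g_j,g_k)$ with $j<k$, and $Y$ has all pairs;
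- $X_i$, for $i=0,1$, has the pairs $(g_j,g_{j+1})$ with $j\equiv i \pmod 2$;
- $X_2$ has only $\sigma=(g_0,g_{m+1})$.

Put $o$ in all sets of $\mathcal A$ and $\mathcal B$. Put $g_0$ in exactly the sets of $\mathcal A$, and $g_{m+1}$ in exactly those of $\mathcal B$. For $1\leq j\leq m$, put $g_j$ in exactly the sets of $\mathcal C_\varphi$, where $\varphi$ consists of the conditions that $c_j$ satisfies.

Through $o$, $\mathit{Ends}$ contains $\sigma$, and each factor of $K_i$ indexed by a bit contains all pairs. Thus $K_i=X_i$ and $\sigma\in E$.

Consider a test $[\mathcal U,G,\mathcal W]$. The class $o$ is isolated in it, so we disregard $o$. Let $\Phi$ be the set of classes reachable in $G$, by zero or more steps, from a class in all sets of $\mathcal U$. It contains $g_0$. If no member of $\Phi$ is in all sets of $\mathcal W$, then $\Phi$ is closed under the test and omits $g_{m+1}$.

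So $\sigma$ can lie in the test only if there are $u$ in all sets of $\mathcal U$ and $v$ in all sets of $\mathcal W$ such that $u=v$ or $(u,v)\in G$. This is impossible in each case:

- For (T1), $g_0$ and $g_{m+1}$ are not adjacent.
- For (T2), $c_1$ satisfies $\mathit{Init}$ and $c_m$ satisfies $\mathit{Fin}$.
- For (T3), $u$ and $v$ would be equal or consecutive positions, whose codes satisfy $\mathit{Step}$.
- For (T4), $u$ would precede $v$ in the same column, in rows $r$ and $r+1$ modulo 3, with no row $r+2$ between them. So they would be vertical neighbors with incompatible tiles.

Therefore, each $X_2\cap t$ has only reflexive pairs, and $\sigma\notin F$.

($\Leftarrow$) Let $(e,f)\in E\setminus F$ in some instance. As $(e,f)\in X_2$, it lies in no test. It lies in $Z$, because $K_0\cup K_1\leq Z$.

Call a literal a *source* iff its name is in all sets of $\mathcal A$, and a *sink* iff its name is in all sets of $\mathcal B$. Each of $e$ and $f$ is a source or a sink, since it is in the vocabulary of $\mathit{Ends}$. If both were sources, or both sinks, $(e,f)$ would lie in (T1). By (Emp), the same would happen if $e$ or $\bar f$ were empty in $Z$.

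Hence, neither $e$ nor $\bar f$ is empty in $K_0\cup K_1$, and Theorem 1 gives a path from $e$ to $f$ with steps in $K_0$ or $K_1$. We may assume that $e$ is a source and $f$ a sink. Otherwise, we read all pairs backwards, which does not affect the rest of the argument.

Since the steps lie in $Z$, the following holds for every test $[\mathcal U,G,\mathcal W]$:

(†) If $u$ precedes $v$ on the path, the name of $u$ is in all sets of $\mathcal U$, and the name of $v$ is in all sets of $\mathcal W$, then $(u,v)\notin G$.

Take a subpath $g_0,\dots,g_{m+1}$ from a source to a sink with no source or sink inside. By (†) for (T1), $m\geq1$. Each inner $g_j$ is in the vocabulary of some $K_i$. For each bit $x$, we can thus choose $\ell\in\{x,\neg x\}$ such that the name of $g_j$ is in all sets of $\mathcal C_\ell$. These choices define a code $c_j$.

By (†) for (T2), $c_1$ satisfies $\mathit{Init}$ and $c_m$ satisfies $\mathit{Fin}$, so $m\geq2$. By (†) for (T3), consecutive codes satisfy $\mathit{Step}$. After merging equal consecutive codes, we obtain complete rows that are horizontally compatible.

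Let $c_j$ and $c_k$ represent vertical neighbors in rows $r$ and $r+1$ modulo 3. They have the same address, and no code between them has row $r+2$. Hence $(g_j,g_k)\in G_r$, and their tiles are compatible by (†) for (T4). So a tiling exists.

The expressions $E$ and $F$ are computable in polynomial time. With Theorem 2, this proves the complexity claims. □

**Theorem 4**: (i) If the reader has no solution, then $H$ has value $\Delta$ in every preorder instance. (ii) If it has a solution, then $H$ relates the two distinct ends of a finite chain in some instance made of suborders of that chain, with $\Delta$ the identity.

**Proof of (i)**

The value of $E-F$ contains the set difference and is contained in $E$. This has two consequences that we use throughout.

- For $\gamma\in\Gamma\cup\{*\}$, the relations $P_\gamma$ are contained in $L$ and together cover it as a set. The same holds for the $Q_\gamma$ and $R$.
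- Let $\langle A,B\rangle$, possibly with further subtractions, be a line of Table 1. A composition of a pair of $A$ and a pair of $B$, in either order, lies in $A$, in $B$, in one of the further subtracted relations, or in $N$.

*Claim 1: If $(a,c)\in L$ and $(c,b)\in R$, then $(a,b)$ lies in $L\cup M$ or in $R\cup M$.*

Suppose that $(a,b)$ lies in neither. Consider all paths
$$a=u_n,\ \dots,\ u_1,\ u_0=v_0,\ v_1,\ \dots,\ v_m=b$$
whose first $n$ steps lie in $L_0$ or $L_1$ and whose last $m$ steps lie in $R_0$ or $R_1$. Choose one with $(m,n)$ lexicographically least. Then $n,m\geq1$. For $i,j\geq1$, call $(u_i,v_j)$ the *cell* in row $i$ and column $j$. We construct a solution in four steps.

(a) *Excluded cells.*

- No cell lies in $L$. Otherwise $(a,v_j)\in L$, and $m$ could be decreased.
- No cell lies in $R_0$ or $R_1$. Otherwise, using it as a step would decrease $n$ without increasing $m$.
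- No cell of row $n$ lies in $R$ or in $M$. Otherwise $(a,b)\in R\cup M$. In particular, none lies in $T$.
- No cell lies in $N$. Otherwise $(a,v_j)$ lies in $L\cup N$ and not in $L$, hence in $M$.

(b) *Letters for the columns.* Let $m'$ be the least $j\geq1$ such that $(a,v_j)\notin L\cup T$. It exists because $(a,b)\notin L\cup M$. No cell of column $m'$ lies in $T$.

Let $1\leq j<m'$. Then $(a,v_j)\in G$. If $(v_j,v_{m'})\in Q_*$, then N8 puts $(a,v_{m'})$ in $Q_*$, $G$ or $N$. The first and last are excluded by (a), and the second by the choice of $m'$. So we can choose $\beta_j\in\Gamma$ with $(v_j,v_{m'})\in Q_{\beta_j}$.

Suppose that a cell $(u_i,v_j)$ lies in $T_{(s,\alpha,\beta)}$ with $\beta\neq\beta_j$. The cell $(u_i,v_{m'})$ lies in neither $T$ nor $N$, so N6 puts it in $Q_{\beta_j}$. Then N7 puts $(a,v_{m'})$ in $L$, $Q$ or $N$, contrary to (a). Hence $\beta=\beta_j$.

(c) *Letters for the rows.* For $1\leq i<n$, choose $\alpha_i\in\Gamma\cup\{*\}$ with $(a,u_i)\in P_{\alpha_i}$. Suppose that a cell $(u_i,v_j)$ lies in $T_{(s,\alpha,\beta)}$ with $\alpha\neq\alpha_i$. Then N5 puts $(a,v_j)$ in $L$, $T$ or $N$, contrary to (a). Hence $\alpha=\alpha_i$.

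In particular, a row with $\alpha_i=*$ has no cell in any $T_k$. For such rows, we reset $\alpha_i$ to an arbitrary letter. We have shown:

(‡) If a cell $(u_i,v_j)$ with $j\leq m'$ lies in $T_{(s,\alpha,\beta)}$, then $i<n$, $j<m'$, $\alpha=\alpha_i$ and $\beta=\beta_j$.

(d) *The runs.* Fix $r\in\{1,2\}$. By N1, (a) and (‡), we have $n,m'\geq2$, and $(u_1,v_1)$ lies in $T_{(s_r,\alpha_1,\beta_1)}$. Let $x$ and $y$ be the reduced words obtained from $\alpha_1\cdots\alpha_{n-1}$ and $\beta_1\cdots\beta_{m'-1}$ by merging equal adjacent letters. They do not depend on $r$.

Suppose that $(u_i,v_j)\in T_k$, with $j<m'$ and $k=(s,\alpha_i,\beta_j)$. Suppose also that the run from $s_r$ on $(x,y)$ reaches state $s$ with its heads on the letters that arise from $\alpha_i$ and $\beta_j$. Both assumptions hold initially, with $i=j=1$.

By N4 and (a), $\delta(k)\neq\mathrm{reject}$. If $\delta(k)=(s',\mathrm{left})$, then N2 and (a) put $(u_{i+1},v_j)$ in $T_k$ or in some $T_{(s',\alpha',\beta_j)}$ with $\alpha'\neq\alpha_i$. By (‡), $i+1<n$, and there are two cases:

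- The cell lies in $T_k$ and $\alpha_{i+1}=\alpha_i$. It then represents the same configuration.
- The cell lies in $T_{(s',\alpha_{i+1},\beta_j)}$ and $\alpha_{i+1}\neq\alpha_i$. It then represents the next configuration.

If $\delta(k)=(s',\mathrm{right})$, the same argument applies to $(u_i,v_{j+1})$, using N3.

Since $i+j$ increases and is bounded, we eventually reach $\delta(k)=\mathrm{accept}$. Thus $(x,y)$ is a solution. This contradiction proves Claim 1.

Reversing all relations, including $\Delta$, commutes with union and difference. So Claim 1 also holds when $(a,c)\in R$ and $(c,b)\in L$. By the definition of $C$, a composition of a pair of $L$ and a pair of $R$, in either order, therefore lies in $L$, $R$ or $C$.

*Claim 2: Every pair of $L\cup R$ lies in one of $D_1,\dots,D_4$.*

Take a shortest path for the pair with steps in $L$ or $R$. Its steps alternate between $L$ and $R$. By minimality, two consecutive steps compose to a pair outside $L$ and $R$, and hence in $C$. So every subpath of even length has its ends related by $C$. This settles paths of even length.

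Suppose that the length is odd and that the first and last steps lie in $L$. If one of the $L$-steps lies in $P_*$, then the parts before and after it have even length, and the pair lies in $D_1$. Otherwise, all $L$-steps lie in $P$, and the pair lies in $D_3$. If the first and last steps lie in $R$, we likewise obtain $D_2$ or $D_4$. This proves Claim 2.

By Claim 2, every pair of $L\cup R$ outside $Z$ lies in some $D_i-Z$. Hence $(L\cup R)-Z$ is contained in $\bigcup_i(D_i-Z)$, and $H=\Delta$.

**Proof of (ii)**

Let $(\alpha_1\cdots\alpha_n,\ \beta_1\cdots\beta_m)$ be a solution. Take the chain
$$a=u_{n+1}<u_n<\dots<u_0=v_0<\dots<v_m<v_{m+1}=b.$$
Label $u_i$ with $\alpha_i$ and $v_j$ with $\beta_j$, leaving $a$, $b$ and the middle point $u_0$ unlabeled.

We omit reflexive pairs from now on. An increasing pair is *left* if both points are at most $u_0$, *right* if both are at least $u_0$, and *crossing* otherwise. No two crossing pairs compose, so every set of crossing pairs is transitive. We assign the following transitive relations:

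- $L_p$ has the pairs $(u_{i+1},u_i)$, and $R_p$ the pairs $(v_i,v_{i+1})$, with $i\equiv p\pmod 2$.
- $X_\gamma$ has the left pairs that do not end at a point labeled $\gamma$.
- $Y_\gamma$ has the right pairs that do not start at a point labeled $\gamma$.
- $T_{(s,\alpha,\beta)}$ has the pairs $(u_i,v_j)$ such that $\alpha_i=\alpha$, $\beta_j=\beta$, and one of the two runs is in state $s$ at positions $(i,j)$.
- $Z$ has the increasing pairs that do not end at $b$.

Then $L$ has all left pairs and $R$ all right pairs. The relations $P_\gamma$, $P$ and $P_*$ have the left pairs that end, respectively, at a point labeled $\gamma$, at a labeled point, and at $u_0$. Symmetric statements hold for $Q_\gamma$, $Q$ and $Q_*$. The relation $G$ has only crossing pairs.

In each expression $\langle A,B\rangle$ of Table 1, $A$ has only left or only right pairs, and all pairs of $B$ are of one other kind. A left pair is a composition only of left pairs, and likewise for right pairs. Hence, closure restores no subtracted pair. So $\langle A,B\rangle$ contains only crossing pairs composed of one pair of $A$ and one pair of $B$, and further subtractions from it are set differences.

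In N5 to N8, no such composition exists. In N1, the only possible one is $(u_1,v_1)$, which is subtracted. In N2 and N3, each composition is the next configuration of an accepting run, and it is subtracted because the words are reduced. The relations in N4 have no pairs. Therefore, $N$ has no pairs and $M=T$.

It follows that $C$ has only crossing pairs. It omits $(a,b)$, since no pair of $T$ starts at $a$ or ends at $b$. Crossing pairs compose with no pair of $P_*$ or $Q_*$, so $D_1$ and $D_2$ omit $(a,b)$. The relations $D_3$ and $D_4$ have no crossing pairs at all.

Each $D_i-Z$ consists of the pairs of $D_i$ that end at $b$. No two such pairs compose, so $\bigcup_i(D_i-Z)$ omits $(a,b)$. Since $(a,b)\in(L\cup R)-Z$, we conclude that $(a,b)\in H$. □

**Theorem 5**: The containment of a reader holds iff the reader has no solution. Hence, the set of laws that use only union and difference is not recursively enumerable. Both statements remain true when the inputs are restricted to taxonomies.

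**Proof**

By the replacement in Definition 8, it suffices to study $(H_1\cup H_2)-U_1\leq U_2$ on instances whose ontologies share one vocabulary.

($\Rightarrow$) Suppose that there is a solution. Take two copies of the instance of Theorem 4(ii), with ends $a_1,b_1$ and $a_2,b_2$, and identify $b_1$ with $a_2$. Regard all the relations as taxonomies over the resulting set of points. Then $(a_1,b_2)$ lies in $H_1\cup H_2$, but in neither $U_1$ nor $U_2$. So the containment fails on taxonomies.

($\Leftarrow$) Suppose that there is no solution, and fix an instance and $r\in\{1,2\}$. Every subexpression of $H_r$ has a value contained in $U_r$. Let $\Omega$ be the set of literals $g$ such that neither $g$ nor $\bar g$ is empty in $U_r$, and let $\Delta$ consist of the tautological pairs on $\Omega$. We observe:

(§) If $(e,g)$ and $(g,f)$ lie in $U_r$, and neither $e$ nor $\bar f$ is empty in $U_r$, then $g\in\Omega$.

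Indeed, if $g$ is empty then so is $e$, and if $\bar g$ is empty then so is $\bar f$.

Consider a union or a difference inside $H_r$. By Theorem 1(i), each of its pairs with both ends in $\Omega$ is witnessed by a path of generating pairs and tautological pairs. By (§), the path stays in $\Omega$. Hence, restricting all values to $\Omega$ gives exactly their values in a preorder instance.

By Theorem 4(i), $H_r$ restricts to $\Delta$. Applying (§) with $g=e$ and with $g=f$, we see that every $(e,f)\in H_r$ is tautological or has $e$ or $\bar f$ empty in $U_r$.

Let $\Phi$ be the set of literals that are empty in $U_1$ or in $U_2$, and put
$$\Theta=\{(e,f): (e,f)\text{ is tautological, or } e\in\Phi,\text{ or }\bar f\in\Phi\}.$$
Then $\Theta$ contains $H_1$ and $H_2$. It obeys (Emp), because $(e,\bar e)\in\Theta$ iff $e\in\Phi$, and $\Phi$ is closed under partners.

To see that $\Theta$ is transitive, let $(e,f),(f,g)\in\Theta$ with $e,\bar g\notin\Phi$. If $f\in\Phi$, then $\bar f\notin\Phi$, since empty literals are positive. So $(e,f)$ is tautological, which gives $e\in\Phi$, a contradiction. Dually, $\bar f\notin\Phi$. Both pairs are therefore tautological, and so is $(e,g)$.

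Thus $H_1\cup H_2$ is contained in $\Theta$. Each pair of $\Theta$ lies in $U_1$ or in $U_2$. So all pairs of $H_1\cup H_2$ outside $U_1$ lie in $U_2$, and so do their consequences. This proves the containment.

Finally, $E\leq F$ is the law $E\cup F\equiv F$, and the readers without a solution are not recursively enumerable. □
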